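# A Short Proof of the Çezik–Günlük Reformulation of Transportation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the results of Çezik and Günlük on eliminating flow variables from transportation constraints. Following a known idea from load balancing, we ship the supplies so as to minimize the sum of squared errors at the demand nodes. If total supply equals total demand and some error remains, the oversupplied nodes give a violated inequality that is already in reduced form. This yields the general description of the projection, its quadratic-size description when each supply reaches an interval of demands, and its linear-size description when no such interval extends beyond another at both ends. When a universal supply and a universal demand are added to the last case, a two-line recurrence gives linear-time separation. No flow, matching or duality theorem is used.

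## 1 Introduction

We consider linear programs in which two stages are linked by transportation constraints. Let $I=\{1,\dots,m\}$ index the supplies $x_i\ge0$, let $J=\{1,\dots,n\}$ index the demands $y_j\ge0$, and let $R(i)\subseteq J$ be the set of demands that supply $i$ may serve. The link consists of flow variables $v_{ij}\ge0$ and the equations

$$\sum_{j\in R(i)}v_{ij}=x_i\qquad\text{for all } i\in I,\tag{1}$$

$$\sum_{i:\,j\in R(i)}v_{ij}=y_j\qquad\text{for all } j\in J.\tag{2}$$

Call $(x,y)$ *feasible* if such a $v$ exists. When $v$ occurs nowhere else in the model, any linear description of the feasible pairs can replace (1) and (2).

The main result of Çezik and Günlük [5] describes the feasible pairs in four settings. It is spread over several statements, and we prove all of them for arbitrary non-negative real data.

| Sets $R(i)$ | Conclusion | In [5] | Here |
|---|---|---|---|
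| Arbitrary | Subset inequalities suffice | Proposition 1 | Proposition 2 |
| Intervals | Interval inequalities suffice | Lemma 2, Corollary 3 | Lemma 3 |
| Intervals, none extending beyond another at both ends | Prefix and suffix inequalities suffice | Lemma 4, Corollary 5 | Lemma 4 |
| The same, plus a universal supply and a universal demand | Separation takes linear time | Corollaries 9, 10 | Lemma 5, Corollary 6 |

The proof in [5] applies the max-flow min-cut theorem to an auxiliary network and analyzes a minimum cut of least cardinality. It then prunes each list of inequalities by a dominance argument. For separation it uses a theorem of Hoffman, a seven-step flow algorithm and a nine-step cut algorithm. We replace these tools with one minimization and one recurrence.

The rest of this section presents the minimization and its history. Section 2 treats the three special cases, and Section 3 adds the integrality statement needed in workforce scheduling.

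### 1.1 Preliminaries

We write $[p,q]=\{p,\dots,q\}$ and $z(S)=\sum_{s\in S}z_s$, and we shorten $z([p,q])$ to $z[p,q]$. Empty sums are zero. A *run* of $K\subseteq J$ is a maximal non-empty interval contained in $K$. For $S\subseteq I$ and $K\subseteq J$, let

$$R(S)=\bigcup_{i\in S}R(i),\qquad T(K)=\{i\in I: R(i)\subseteq K\}.$$

Every feasible pair satisfies the following condition.

**Assumption 0 (A0):** *The vectors $x,y$ are non-negative and $x(I)=y(J)$.*

As the supplies in $T(K)$ can ship only into $K$, every feasible pair also satisfies

$$x(T(K))\le y(K)\tag{3}$$

for all $K\subseteq J$. The task is to show that certain lists of these inequalities, together with A0, are sufficient.

### 1.2 The Least-Squares Allocation

An *allocation* is a vector $v\ge0$ that satisfies (1), but not necessarily (2). We call a non-empty set $K\subseteq J$ a *bottleneck* if, in some allocation, every $j\in K$ receives more than $y_j$ and only supplies in $T(K)$ ship into $K$. A bottleneck satisfies

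$$x(T(K))>y(K)\qquad\text{and}\qquad R(T(K))=K.\tag{4}$$

The inequality follows by adding up what $K$ receives. The equality holds because every node of $K$ receives a positive amount from $T(K)$.

**Lemma 1** *Assume A0, and that $R(i)\neq\emptyset$ whenever $x_i>0$. If $(x,y)$ is infeasible, then there is a bottleneck.*

**Proof.** The allocations form a non-empty compact set. Choose one that minimizes $\sum_j e_j^2$, where $e_j$ is the amount received by $j$ minus $y_j$. Redirecting an amount $\varepsilon$ from $j$ to another node $k$ changes this sum by $2\varepsilon(e_k-e_j+\varepsilon)$. Taking $\varepsilon>0$ small, we get

$$v_{ij}>0\quad\Longrightarrow\quad e_k\ge e_j\ \text{ for all } k\in R(i).\tag{5}$$

The errors $e_j$ sum to zero and are not all zero, so $K=\{j:e_j>0\}$ is non-empty. By (5), a supply $i$ that ships into $K$ has $R(i)\subseteq K$. ∎

**Proposition 2** *Under A0, $(x,y)$ is feasible if and only if (3) holds for all $K\subseteq J$ with $R(T(K))=K$.*

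**Proof.** Suppose these inequalities hold. The one for $K=\emptyset$ forces $x_i=0$ whenever $R(i)=\emptyset$, so Lemma 1 applies. By (4) there is no bottleneck, and hence $(x,y)$ is feasible. ∎

### 1.3 Relationship to Earlier Proofs

Proposition 2 is a form of Gale's theorem [6], and the idea behind Lemma 1 is not new. Condition (5) is Hajek's condition for a balanced load [9], with the loads measured relative to $y$. Gonczarowski and Tennenholtz [8] derive Hall's theorem from a related analysis of equilibria. For time windows, the same condition appears in minimum-energy scheduling (see [2, Lemma 1]). Our contribution is to base the whole result of [5] on it. The equality in (4) is what makes the dominance arguments unnecessary.

The inequalities of Lemma 4 are due to Bechtold and Jacobs [3], who proved their sufficiency in [4]. Rekik, Cordeau and Soumis [13] give a proof by Benders decomposition, and Addou and Soumis [1] extend the model to nested windows. Our splitting into runs and our identity (7) are shortened forms of steps in [5]. Recurrence (10) is the standard dynamic program for selecting disjoint segments.

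Individual parts of the result also have other direct proofs. Koperberg [12] proves the general criterion by two inductions, passing through a spanning forest. The interval criterion follows from the earliest-deadline rule (Glover [7], Horn [11]). The prefix and suffix criterion follows from the Northwest corner rule (see Hoffman [10]).

The two greedy arguments are short, and we do not claim to shorten either one on the single case that it treats. The simplification claimed here concerns the complete result. A proof built on the greedy rules still needs a separate argument for Proposition 2, the pruning of the lists, and a way to recover a violated inequality in the fourth setting. Here Lemma 1 is the only existence argument for all four settings.

## 2 Special Cases

We now examine the shape of a bottleneck when the sets $R(i)$ have more structure. The assumptions are numbered as in [5]. Under each of them all sets $R(i)$ are non-empty, so Lemma 1 applies.

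### 2.1 Special Case I

**Assumption 1 (A1):** *Each $R(i)$ is an interval $[a_i,b_i]$ with $1\le a_i\le b_i\le n$.*

**Lemma 3** *Under A0 and A1, every infeasible pair has a bottleneck of the form $[a_k,b_l]$ with $k,l\in I$. Hence $(x,y)$ is feasible if and only if (3) holds for all intervals of this form.*

**Proof.** Let $K$ be a run of a bottleneck $H$. In the allocation associated with $H$, suppose that $i$ ships into $K$. Then $R(i)$ is an interval inside $H$ that meets $K$, so $R(i)\subseteq K$. Thus $K$ is a bottleneck too. By (4) it is a union of sets $R(i)$, so it starts at some $a_k$ and ends at some $b_l$. ∎

### 2.2 Special Case II

**Assumption 2 (A2):** *A1 holds, and no two supplies $h,i$ have both $a_h<a_i$ and $b_i<b_h$.*

Number the supplies in lexicographic order of $(a_i,b_i)$. By A2,

$$a_1\le\dots\le a_m\qquad\text{and}\qquad b_1\le\dots\le b_m.\tag{6}$$

Call a non-empty interval of supply indices a *block*. By (6), the indices $i$ for which $[a_i,b_i]$ lies in a given interval form a block, if there are any. Define

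$$f_l=x[1,l]-y[1,b_l],\qquad g_k=y[1,a_k-1]-x[1,k-1].$$

Then every block $[k,l]$ satisfies

$$x[k,l]-y[a_k,b_l]=g_k+f_l.\tag{7}$$

In the next statement we set $a_0=0$ and $b_{m+1}=n+1$.

**Lemma 4** *Under A0 and A2, with the ordering (6), the following are equivalent:*

*(i) $(x,y)$ is feasible.*

*(ii) Inequality (3) holds for $K=[1,j]$ and $K=[j,n]$, for all $j\in J$.*

*(iii) The pair $(x,y)$ satisfies*

$$x[1,l]\le y[1,b_l]\qquad\text{for all } l\in I \text{ with } b_l<b_{l+1},\tag{8}$$

$$x[k,m]\le y[a_k,n]\qquad\text{for all } k\in I \text{ with } a_{k-1}<a_k.\tag{9}$$

**Proof.** Section 1.1 shows that (i) implies (ii). Since $[1,l]\subseteq T([1,b_l])$ and $[k,m]\subseteq T([a_k,n])$, (ii) implies (iii).

Suppose that (i) fails. Take an interval bottleneck $K$ from Lemma 3 and write $T(K)=[k,l]$. By (4), $K=[a_k,b_l]$. As $k-1$ and $l+1$ are not in $T(K)$, we have $a_{k-1}<a_k$ and $b_l<b_{l+1}$. Now (4) and (7) give $g_k+f_l>0$. But (8) says that $f_l\le0$, and by A0, (9) says that $g_k\le0$. So (iii) fails. ∎

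Our convention always includes (8) for $l=m$ and (9) for $k=1$. They follow from A0 when $b_m=n$ and $a_1=1$, respectively.

### 2.3 Special Case III

**Assumption 3 (A3):** *$R(m)=J$, and $R(i)=[a_i,b_i]\cup\{n\}$ for $i<m$, where the intervals $[a_i,b_i]$, $i<m$, satisfy A2.*

Order the first $m-1$ supplies as in (6). Let $y'$ be $y$ with its last entry replaced by zero, and define $f$ and $g$ with $y'$ in place of $y$. Identity (7) does not use A0, so it holds for $y'$.

Give each block $[k,l]\subseteq[1,m-1]$ the *value* $g_k+f_l$. Let $D$ be the largest total value of a family of disjoint blocks, where the empty family has value zero.

**Lemma 5** *Under A0 and A3, $(x,y)$ is feasible if and only if $D\le y_n$. If $D>y_n$ and $\mathcal F$ is a family of value $D$, then (3) is violated by*

$$K^*=\{n\}\cup\bigcup_{[k,l]\in\mathcal F}[a_k,b_l].$$

**Proof.** Every block of $\mathcal F$ lies in $T(K^*)$, and $y(K^*)\le y_n+\sum_{[k,l]\in\mathcal F}y'[a_k,b_l]$. Hence (7) gives $x(T(K^*))-y(K^*)\ge D-y_n$, which settles the case $D>y_n$.

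Conversely, suppose that $(x,y)$ is infeasible, and let $K$ be a bottleneck. By (4), $T(K)\ne\emptyset$, so $n\in K$. By (4) and A0, $K\neq J$, so $m\notin T(K)$. Group the supplies $i\in T(K)$ by the run of $K$ that contains $[a_i,b_i]$. The groups are disjoint blocks $[k,l]$, and their intervals $[a_k,b_l]$ lie in distinct runs. By (7) and (4),

$$D\ \ge\ x(T(K))-y'(K)\ =\ x(T(K))-y(K)+y_n\ >\ y_n.\qquad∎$$

**Corollary 6** *Under A0 and A3, given $x$, $y$ and the endpoints $a_i,b_i$, one can either confirm feasibility or find a set $K$ that violates (3) in $O(m+n)$ operations.*

**Proof.** Two passes of bucket sort give the ordering, and prefix sums give $f$ and $g$. Let $D_l$ be the largest value of a family of disjoint blocks in $[1,l]$, and let $C_l=\max_{1\le k\le l}(D_{k-1}+g_k)$. An optimal family either avoids $l$ or ends with a block $[k,l]$. Therefore, starting from $D_0=0$ and $C_0=-\infty$,

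$$\begin{aligned}C_l&=\max\{C_{l-1},\ D_{l-1}+g_l\},\\ D_l&=\max\{D_{l-1},\ C_l+f_l\}.\end{aligned}\tag{10}$$

This computes $D=D_{m-1}$, and tracing back the maxima gives an optimal family $\mathcal F$. The intervals that define $K^*$ are sorted by both endpoints, so one sweep forms their union. Lemma 5 completes the proof. ∎

## 3 Workforce Scheduling Applications

Scheduling models count workers, so they need an integral flow. The usual rounding argument provides one.

**Lemma 7** *If $(x,y)$ is feasible and integral, then (1) and (2) have a non-negative integral solution.*

**Proof.** Take a solution $v\ge0$ with the fewest fractional entries, and view these entries as edges between $I$ and $J$. No node meets exactly one such edge, because its total is an integer. So if there are any such edges, they contain a cycle, which has even length. Alternately add and subtract $\varepsilon$ around the cycle, increasing $\varepsilon$ from zero until an entry first becomes an integer. This preserves (1), (2) and non-negativity, and it reduces the number of fractional entries, a contradiction. ∎

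In shift scheduling, $x_i$ counts the workers on shift $i$, $R(i)$ is their break window, and $y_j$ counts the breaks in period $j$. When no window extends beyond another at both ends, Lemmas 4 and 7 justify the Bechtold–Jacobs model, called ISS-IP1 in [5]. For arbitrary interval windows, Lemmas 3 and 7 justify the model ISS-IP2.

In tour scheduling, the permitted changes of start time between consecutive days satisfy A2, and adding the day-off nodes gives A3. Lemma 4 therefore gives the constraints of the model ITS-IP1 in [5], and recurrence (10) separates those of ITS-IP2.

## 4 Conclusion

All four parts of the result of [5] follow from one fact: in a least-squares allocation, a supply that ships to an oversupplied node can reach only oversupplied nodes. The set of these nodes gives the general inequality. Under A1, any one of its runs gives an interval inequality, and under A2 the violation of that inequality is the sum of a prefix term and a suffix term. Under A3, maximizing a sum of the same terms solves the separation problem without computing a flow.
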